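# Finite-Time Optimal Scheduling under Allowable Over-Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the average-based additive increase multiplicative decrease (A-AIMD) mechanism of Ren, Vlahakis, Athanasopoulos and Jungers can reach the optimal scheduling rates when a different optimal tuning may be used at each event. Consider $n\ge2$ nodes, a constant arrival rate $\lambda$, an over-scheduling factor $\phi\in(1,2)$ and decrease factors in $(0,1)$. We prove that some finite, state-independent sequence of tunings brings every admissible initial state exactly to the optimum if and only if $n\ge3$ and $(\phi-1)\lambda$ exceeds the smallest optimal rate. Neither of the two triggering conditions of the mechanism can achieve this alone. At least $2n-1$ events are needed, and $O(n)$ events suffice if $\phi$ is fixed and every node has a small share of the load. For sufficiently small shares, we also show that the least number of events in which the worst-case error can be made arbitrarily small lies between $1/(\phi-1)$ and $1/(\phi-1)+4$.

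## I. Introduction

The additive increase multiplicative decrease (AIMD) algorithm shares a resource among many agents by means of one broadcast signal [2], [3]. It has been applied to request scheduling with two kinds of events. In [4], the nodes back off when the dispatcher has cleared its queue. In [5], they back off when the total rate reaches a cap. The A-AIMD mechanism of [1] uses both conditions, with the cap at $\phi$ times the arrival rate $\lambda$. A family of optimal tunings is derived in [1], each of which makes the rates converge to the cost-optimal allocation.

The convergence in [1], [4], [5] is asymptotic, as is that of the later work [6] on peak-bounded workloads. It is also classical that smaller oscillations come with slower convergence [2]. This raises two questions. Can the optimum be reached exactly, and how many events does a given amount of over-scheduling require? To the best of our knowledge, neither has been answered.

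In this paper, the nodes may use a different optimal tuning at each event. The equilibrium, the cap and the triggering rule remain those of [1], and all decrease factors lie in $(0,1)$. First, for $n\ge2$, we show that a finite sequence of tunings can bring all admissible initial states exactly to the optimum $u^{\mathrm{opt}}$ if and only if
$$n\ge3\qquad\text{and}\qquad(\phi-1)\lambda>\min_i u_i^{\mathrm{opt}}.$$
If the second inequality is reversed, an excess over the optimal rates decays at most exponentially, even when the tunings are chosen by state feedback. Second, exact convergence needs $2n-1$ events or more, and this order is attained for fixed $\phi$ and small shares. Third, for sufficiently small shares, arbitrary accuracy takes $1/(\phi-1)$ events, up to an additive error of four.

Finite-time convergence is well studied in distributed averaging [7]–[9]. The closest work is clique gossiping [9], which averages the rows and then the columns of a grid. We adapt that idea for the upper bound in our third result. The matching lower bound is analogous to the bound for gossiping by conference calls [10], but it must allow fractional weights and cancellations. Our first result rests on a different effect. With positive decrease factors, a single event never merges two states of equal total rate. The first trigger acts as a reflection and the second as a projection, and such states merge only when the two alternate.

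Section II states the problem. Section III characterizes exact convergence, and Section IV bounds the number of events. Examples and conclusions follow in Sections V and VI.

**Notation.** Products, quotients and inequalities of vectors are componentwise. We write $x^{\pm}:=\max\{\pm x,0\}$, $\|x\|:=\max_i|x_i|$ and $V(x):=\max_ix_i$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_C$ is the indicator of a set $C$. For a probability vector $p$, let $\langle x\rangle:=\sum_ip_ix_i$, and call $p(C):=\sum_{i\in C}p_i$ the mass of $C$. All means are weighted by $p$. The relation $x\simeq x'$ means that $x$ is a positive multiple of $x'$.

## II. Problem Formulation

### A. A-AIMD Mechanism and Optimal Tunings

Requests arrive at a constant rate $\lambda>0$ and are dispatched to $n\ge2$ active nodes. Let $\phi\in(1,2)$, and let $u^{\mathrm{opt}}>0$ be the optimal scheduling rates of [1]. We only use that $\sum_iu_i^{\mathrm{opt}}=\phi\lambda$. At the event times, the rates obey the switched system [1, (23)–(25)]:
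$$u(t_{k+1})=\beta u(t_k)+\alpha\mathsf T_k,\qquad
\mathsf T_k=\frac{\min\{2(\lambda-\beta^\top u(t_k)),\ \phi\lambda-\beta^\top u(t_k)\}}{\sum_i\alpha_i}.\tag{1}$$
The first trigger fires when the backlog of the dispatcher returns to its value at $t_k$. The second fires when the total rate reaches $\phi\lambda$.

By [1, (26), (35), (36)], a tuning with $\beta\in(0,1)^n$ and period $\mathsf T^*>0$ is *optimal* if
$$\alpha_i\mathsf T^*=(1-\beta_i)u_i^{\mathrm{opt}},\qquad\sum_i(1-\beta_i)u_i^{\mathrm{opt}}=2(\phi-1)\lambda .$$
Define
$$p_i:=\frac{u_i^{\mathrm{opt}}}{\phi\lambda},\qquad q:=\frac{2(\phi-1)}{\phi},\qquad b:=1-q,$$
and let $p_{\min}$ and $p_{\max}$ be the smallest and largest of the shares $p_i$. Once $\mathsf T^*$ is fixed, $\beta$ determines $\alpha$. The optimal tunings thus form the set
$$\mathcal B:=\{\beta\in(0,1)^n:\langle\beta\rangle=b\}.$$
We write $d:=\mathbf 1-\beta$, so that $\langle d\rangle=q$.

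### B. Error Dynamics

In the relative error $x:=u/u^{\mathrm{opt}}-\mathbf 1$, one event of (1) is the map
$$\Phi_\beta(x)=\beta x+yd,\qquad s=\langle\beta x\rangle,\qquad y=-\frac{\theta s}{q},\qquad
\theta=\begin{cases}2,&s>0,\\1,&s\le0,\end{cases}\tag{2}$$
with $\mathsf T_k=(1+y)\mathsf T^*$. This map is continuous in $(\beta,x)$ and positively homogeneous in $x$. Moreover,
$$\langle\Phi_\beta(x)\rangle=-s^+,\tag{3}$$
so the half-space $\Omega:=\{x:\langle x\rangle\le0\}$ is invariant. The *admissible* states, with $u\ge0$ and total rate at most $\phi\lambda$, form the compact set $\mathcal X:=\{x\in\Omega:x\ge-\mathbf 1\}$. The two modes of (2) have the matrices
$$L_\theta(\beta)=(I-\theta q^{-1}dp^\top)\operatorname{diag}(\beta),\qquad\theta\in\{1,2\}.\tag{4}$$

A sequence $\beta(1),\dots,\beta(K)$ generates $x(k)=\Phi_{\beta(k)}(x(k-1))$. We call it *deadbeat* if $x(K)=0$ for all $x(0)\in\mathcal X$ or, equivalently, for all $x(0)\in\Omega$. To implement such a sequence, each node only has to count the events.

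Repeating one tuning is never deadbeat. Indeed, by the interlacing inequalities in [1, proof of Prop. 1], $L_1(\beta)$ has a real eigenvalue $\xi$ that is no smaller than the second largest $\beta_i$. Hence $\xi>0$ and $\xi\ge b-p_{\max}$. An eigenvector $x$ has mean zero, and we may choose its sign so that $s\le0$. It then generates the trajectory $\xi^kx$.

**Problem 1.** For the mechanism (2), determine (1) when a deadbeat sequence in $\mathcal B$ exists; (2) how long it must be; (3) how many events are needed to make the worst-case error arbitrarily small.

Formula (1) gives $\mathsf T_k>0$ exactly when $s<q/2$. By homogeneity, a sequence that is not deadbeat already fails near the optimum, where this inequality holds. For our constructions, the sign of $\mathsf T_k$ is treated explicitly.

## III. Exact Convergence under Over-Scheduling

Note that $(\phi-1)\lambda>\min_iu_i^{\mathrm{opt}}$ is equivalent to $p_{\min}<q/2$. We first show why this condition is needed, and then construct deadbeat sequences.

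### A. Lower Bound under Small Over-Scheduling

**Proposition 1.** Let $p_{\min}\ge q/2$ and $\sigma:=1-q/(2p_{\min})$. If $\beta\in\mathcal B$, $x\in\Omega$ and $V(x)>0$, then
$$V(\Phi_\beta(x))>0\qquad\text{and}\qquad V(\Phi_\beta(x))\ge\tfrac12p_{\min}\sigma^2\,V(x).$$

*Proof.* Let $x':=\Phi_\beta(x)$ and $V':=V(x')$, and let $\ell$ minimize $\beta_\ell$. From $d/\beta=d+d^2/\beta$ we get $\langle d/\beta\rangle\ge q+p_\ell d_\ell^2/\beta_\ell$. Therefore,
$$\Lambda:=\frac{2\beta_\ell}{q}\langle d/\beta\rangle-1\ \ge\ \beta_\ell^2+\Big(\frac{2p_\ell}{q}-1\Big)d_\ell^2 .\tag{5}$$
The right-hand side is positive. It is also at least
$$\beta_\ell^2+\frac{\sigma d_\ell^2}{1-\sigma}=\sigma+\frac{(\beta_\ell-\sigma)^2}{1-\sigma}\ge\sigma .$$

If $s\le0$, then $y\ge0$, and so $V'>0$. If $s>0$, then $x=(x'+2sd/q)/\beta$, and (3) gives $\langle(x')^-\rangle=s+\langle(x')^+\rangle$. Hence
$$0\ge\beta_\ell\langle x\rangle\ge-\langle(x')^-\rangle+(\Lambda+1)s=\Lambda s-\langle(x')^+\rangle .\tag{6}$$
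In both cases we conclude that
$$V'>0,\qquad\sigma s^+\le V',\qquad\langle(x')^-\rangle\le V'+s^+ .$$

It remains to prove the second claim for $\sigma>0$. For $j\ne\ell$ we have $2p_{\min}d_j\le p_jd_j+p_\ell d_\ell\le q$. Thus $\beta_j\ge\sigma$ and $2d_j/q\le1/p_{\min}$. If $V(x)=x_j$ for some $j\ne\ell$, then
$$\sigma V(x)\le\beta_jx_j=x_j'-yd_j\le V'+\frac{s^+}{p_{\min}}\le\frac{2V'}{\sigma p_{\min}} .$$
Otherwise $V(x)=x_\ell$, and $\langle x\rangle\le0$ yields
$$p_\ell V(x)\le\sum_{j\ne\ell}p_j\frac{yd_j-x_j'}{\beta_j}\le\frac{qy^++V'+s^+}{\sigma}.$$
If $y>0$, then $s^+=0$ and $qy\le d_\ell y\le x'_\ell\le V'$. If $y\le0$, then $y^+=0$ and $s^+\le V'/\sigma$. Either way, $p_\ell V(x)\le2V'/\sigma^2$. ∎

### B. Construction of Deadbeat Sequences

Fix $\mu,\kappa\in(0,1)$ and let
$$N:=\left\lceil\frac{\log\big(25/(\kappa\mu^4)\big)}{\log(1+q)}\right\rceil .\tag{7}$$
A nonempty set of nodes is *light* if its mass is at most $(1-\kappa)q/2$. A partition of the nodes is *regular* if it has at least three classes, each of mass at least $\mu$, and a distinguished light class. A light set allows certain errors to be removed in two events.

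**Proposition 2.** Let $H$ be light. Suppose that the entries of $x$ outside $H$ have mean $a>0$ and are at most $(1+\kappa/2)a$. Then two tunings in $\mathcal B$ map $x$ to $0$. The first takes one value on $H$ and a larger value outside $H$. The second assigns equal factors to equal entries of the intermediate state.

*Proof.* Let $\pi:=p(H)$. Take $\beta=\varepsilon$ on $H$ and $\beta=(b-\pi\varepsilon)/(1-\pi)$ elsewhere. At $\varepsilon=0$ we have $s=ba>0$, and the new entries on $H$ equal $y=-2ba/q<0$. The other new entries are at most
$$\frac{ba}{1-\pi}\Big(1+\frac\kappa2-\frac{2(q-\pi)}{q}\Big)\le-\frac{ba\kappa}{2(1-\pi)}<0 .$$
Hence, for small $\varepsilon\in(0,b)$, we have $\beta\in\mathcal B$ and $z:=\Phi_\beta(x)<0$.

As the second tuning take $\beta_i=1/(1+\tau|z_i|)$, with $\tau>0$ chosen so that $\langle\beta\rangle=b$. Then $\beta z=-d/\tau$, so $s=-q/\tau$, $y=1/\tau$ and $\Phi_\beta(z)=0$. ∎

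Three tools will steer other states into this situation.

*1) Aggregation.* A vector is $\mathcal P$*-constant* if it is constant on each class of a partition $\mathcal P$. Let $x^{\mathcal P}$ be obtained from $x$ by replacing each entry with the mean of its class. If $\beta$ is $\mathcal P$-constant, then $x$ and $x^{\mathcal P}$ give the same $s$. Hence
$$\Phi_\beta(x)^{\mathcal P}=\Phi_\beta(x^{\mathcal P}),\qquad\Phi_\beta(x)-\Phi_\beta(x)^{\mathcal P}=\beta(x-x^{\mathcal P}).\tag{8}$$

*2) Centring.* Let $\mathsf U$ denote the event with $\beta=b\mathbf 1$. For $x\in\Omega$, we have $\mathsf Ux=b(x-\langle x\rangle\mathbf 1)$.

*3) Amplification.* Let $C$ have mass $\pi\in(0,1)$, and put $v_C:=\mathbf 1_C-\pi\mathbf 1$. Let $x$ have mean zero and a constant value $x_C$ on $C$. Then $x=cv_C+w$, where $c=x_C/(1-\pi)$, $w$ vanishes on $C$, and $\langle w\rangle=0$. Suppose that $\beta$ equals $\beta'$ on $C$ and $\beta''$ elsewhere. Then $s=c\pi(1-\pi)(\beta'-\beta'')$, and (2) gives
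$$\begin{aligned}&\Phi_\beta(x)-\langle\Phi_\beta(x)\rangle\mathbf 1=\beta''(\rho cv_C+w),\\
&\beta''\rho=(1-\pi)\beta'+\pi\beta''+\theta\pi(1-\pi)(\beta'-\beta'')^2/q .\end{aligned}\tag{9}$$
In particular, $\rho\ge\pi$ always holds.

Now choose $\beta''=b(1-\pi)/(1-\pi b)$ and $\beta'=b+q\beta''$. This tuning lies in $\mathcal B$ and satisfies $(1-\pi)\beta'+\pi\beta''=(1+q)\beta''$, so that $\rho\ge1+q$. Let $\mathsf M_C$ be the block of $2N$ events that alternates this tuning with $\mathsf U$. By (7) and (9),
$$\mathsf M_Cx\simeq\Gamma cv_C+w=x+t\,x_Cv_C,\qquad\Gamma\ge\frac{25}{\kappa\mu^4},\quad t\ge\frac{24}{\kappa\mu^4},\tag{10}$$
where $\Gamma$ and $t$ may depend on the sign of $x_C$.

Let $\mathcal P$ be regular, and let $x\ne0$ be $\mathcal P$-constant with mean zero. Call a class $C$ *dominant* if $|x_C|\ge\mu\|x\|/3$. For such a class, $\|x\|\le(\kappa/8)t\pi|x_C|$. The entries of $x+tx_Cv_C$ outside $C$ therefore have the form
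$$-t\pi x_C(1+\varepsilon_i),\qquad|\varepsilon_i|\le\kappa/8,\tag{11}$$
while the norm of this vector is at most $2t|x_C|$. Since $7/16>1/3$, we obtain the following rule.

**(S)** If $C$ is dominant, then after $\mathsf M_C$ every other class is dominant and has the sign opposite to that of $x_C$.

**Proposition 3.** Let $\mathcal P$ be regular with light class $H$, and let $\mathcal Q$ arise from $\mathcal P$ by subdividing $H$, possibly trivially.

1. Each $\mathcal Q$-constant $z\in\Omega$ is mapped to $0$ by some sequence of at most $8N+4$ $\mathcal Q$-constant tunings in $\mathcal B$.
2. If also $\langle z\rangle=0$, then one sequence of at most $16N+8$ such tunings maps the whole line $\mathbb Rz$ to $0$.

*Proof.* Apply $\mathsf U$, so that $\langle z\rangle=0$, and assume that $z\ne0$. If $z^{\mathcal P}=0$, then $z$ vanishes outside $H$. In that case apply $\beta=b\mathbf 1-\eta z$ with small $\eta>0$. Since $s=-\eta\langle z^2\rangle<0$, the new state has mean zero and equals $qy>0$ outside $H$. We may thus assume that $z^{\mathcal P}\ne0$.

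By (8), the blocks $\mathsf M_C$ with $C\in\mathcal P$ act on $z^{\mathcal P}$ according to (S). Start at a class on which $|z^{\mathcal P}|$ is largest, which is dominant. There are at least three classes. So there are walks of either parity from this class to $H$, with at most three steps, in which consecutive classes differ. Choose the parity for which $H$ is reached with a negative sign, and apply the blocks of the visited classes in order, ending with $\mathsf M_H$. This takes at most $8N$ events.

Outside $H$ we have $z=z^{\mathcal P}$. By (11), these entries are now positive, and their ratios are at most $(1+\kappa/8)/(1-\kappa/8)\le1+\kappa/2$. Proposition 2 completes the proof of item 1.

For item 2, first apply a sequence that maps $z$ to $0$. Then apply a sequence that maps the image of $-z$ to $0$, as in the usual construction of synchronizing words. Positive homogeneity covers the rest of the line. ∎

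A plane contains infinitely many rays, so it cannot be treated ray by ray. The next proposition folds it onto a line.

**Proposition 4.** Let $\mathcal P=\{C_1,C_2,C_3\}$ be regular, with $C_1$ light. One sequence of at most $24N+18$ $\mathcal P$-constant tunings in $\mathcal B$ maps every $\mathcal P$-constant $x\in\Omega$ to $0$.

*Proof.* In this proof, $x_j$ is the value on $C_j$, $\pi_j:=p(C_j)$ and $\mathsf M_j:=\mathsf M_{C_j}$. A state with mean zero is determined by $x_1$ and $h:=x_3-x_2$, since
$$x_2=\frac{-\pi_1x_1-\pi_3h}{1-\pi_1},\qquad x_3=\frac{-\pi_1x_1+\pi_2h}{1-\pi_1}.\tag{12}$$

Let $\mathsf F$ consist of the two tunings that Proposition 2 provides for $H=C_1$ and the state $-v_{C_1}$, followed by $\mathsf U$. Both tunings are constant on $C_1$ and on its complement. Write $x=cv_{C_1}+w$. If $c\le0$, then $\mathsf Fx\simeq w$ by (8). If $c>0$, the first event has $s<0$ and keeps the mean zero. Hence (9) applies twice, and $\mathsf Fx\simeq\nu cv_{C_1}+w$ with $\nu\ge\mu^2$. Up to positive factors, the blocks therefore send $(x_1,h)$ to
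$$\mathsf F:\ (\nu x_1^+,\,h),\qquad\mathsf M_1:\ (\Gamma x_1,\,h),\qquad\mathsf M_2:\ (x_1-t\pi_2x_2,\ h-tx_2).$$

Apply $\mathsf U,\mathsf F,\mathsf M_2,\mathsf F,\mathsf M_1,\mathsf M_3,\mathsf M_2,\mathsf F$ in this order. After the first $\mathsf F$ we have $x_1\ge0$. We claim that after the second $\mathsf F$,
$$x_1\ge0,\qquad h\le2x_1/\mu^3.\tag{13}$$
Consider the state that enters the first $\mathsf M_2$.

- If $x_2\ge0$, then $x_3\le0$. So $h$ is nonpositive and remains so, which gives (13).
- If $x_2<0$, then $\pi_3x_3\le\pi_2|x_2|$, and so $h\le|x_2|/\mu\le t|x_2|$. After $\mathsf M_2$ and $\mathsf F$, the first coordinate is at least $\mu^3t|x_2|$ and the second is at most $2t|x_2|$. This again gives (13).

After $\mathsf M_1$, we obtain $x_1\ge0$ and $h\le\mu x_1/2$ from (10) and (13). Since $\pi_1<1/2$, (12) yields
$$\|x\|\le x_1+|h|,\qquad-x_3\ge\pi_1x_1-\pi_2h\ge\mu(x_1+|h|)/3 .$$
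Thus either $x=0$, or $C_3$ is dominant and negative. In the latter case, by (S), $\mathsf M_3$ makes $C_2$ dominant and positive, and $\mathsf M_2$ then makes $x_1$ negative. The last $\mathsf F$ gives $x_1=0$.

After these $8N+10$ events, all states lie on the line $\{x_1=0,\ \langle x\rangle=0\}$. Proposition 3 maps this line to $0$. ∎

**Proposition 5.** Let $\{G_1,\dots,G_r\}$ be a regular partition in which $G_1$ and every class with more than one node are light. Then there is a deadbeat sequence in $\mathcal B$ of length at most $8n(2N+1)$.

*Proof.* Call a partition *balanced* if, after the events chosen so far, the state has mean zero on each class for every $x(0)\in\Omega$. By (8) and Proposition 4, we can balance $\{G_1,G_2,G_3\cup\dots\cup G_r\}$.

Suppose that $\mathcal R$ is balanced, and split one of its classes into $A$ and $A'$. Let $\mathcal Q$ be a partition consisting of $A$, $A'$ and unions of the other classes of $\mathcal R$. Then $x^{\mathcal Q}$ lies on the line spanned by $\mathbf 1_A/p(A)-\mathbf 1_{A'}/p(A')$. If $\mathcal Q$ is as in Proposition 3, at most $16N+8$ events make $x^{\mathcal Q}$ zero. The remainder $x-x^{\mathcal Q}$ has mean zero on every class of the refined partition. By (8), it is only multiplied by a constant on each class of $\mathcal Q$. Hence the refined partition is now balanced.

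We first split off $G_j$ for $j=3,\dots,r-1$, using
$$\mathcal P=\mathcal Q=\{G_1,\ G_2\cup\dots\cup G_{j-1},\ G_j,\ G_{j+1}\cup\dots\cup G_r\}.$$
Next, within each $G_j$ that has several nodes, we split off one node at a time. Here $\mathcal P$ consists of the light class $G_j$, one other group, and the union of the remaining groups. The partition $\mathcal Q$ subdivides $G_j$ into $A$, $A'$ and the nodes already split off.

After $n-3$ splits, the partition into singletons is balanced, so $x=0$. The length is at most $24N+18+(n-3)(16N+8)\le8n(2N+1)$. ∎

### C. Threshold for Exact Convergence

**Theorem 1.** Consider the mechanism (2) with $n\ge2$ and $\phi\in(1,2)$. Let $u_{\min}:=\min_iu_i^{\mathrm{opt}}$.

1. A deadbeat sequence in $\mathcal B$ exists if and only if $n\ge3$ and $(\phi-1)\lambda>u_{\min}$. It can then be chosen so that all inter-event times are positive for every $x(0)\in\mathcal X$.
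2. If $(\phi-1)\lambda<u_{\min}$, then every sequence in $\mathcal B$ and every $x(0)\in\mathcal X$ with $V(x(0))>0$ satisfy
$$V(x(k))\ge\Big[\frac{p_{\min}}2\Big(1-\frac{(\phi-1)\lambda}{u_{\min}}\Big)^2\Big]^kV(x(0)).$$

*Proof.* Proposition 1 gives item 2 and the necessity of $p_{\min}<q/2$.

Let $n=2$ and $p_1\le p_2$. We show that $\{x\in\Omega:x_1>0\}$ is invariant, which excludes deadbeat sequences. If $s\le0$, then $y\ge0$ and $x_1$ stays positive. If $s>0$, then $\beta_1>\beta_2$, because otherwise $s\le\beta_2\langle x\rangle\le0$. Thus $\ell=2$ in (5), and $p_2\ge1/2>q/2$ gives $\Lambda>0$. By (6), the new state has a positive entry. Its second entry is negative, since $x_2<0$ and $y<0$. Hence its first entry is positive.

Now let $n\ge3$ and $p_{\min}<q/2$. Apply Proposition 5 to the partition into singletons, with $G_1$ a node of least share, $\mu=p_{\min}$ and $\kappa=1-2p_{\min}/q$. This gives a deadbeat sequence, of length $K$ say.

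Finally, precede this sequence with $J$ events $\mathsf U$, where $J$ is the least integer such that
$$3^{K+1}b^J<q/2.\tag{14}$$
These events have $s\le0$. On $\mathcal X$ we have $\langle|x|\rangle\le2$ and $|\langle x\rangle|\le1$, so they lead to $\langle|x|\rangle\le3b^J$. By (2), $|s|\le\langle|x|\rangle$ and $\langle|\Phi_\beta(x)|\rangle\le3\langle|x|\rangle$. Hence $s<q/2$ at every event, and all inter-event times are positive. ∎

The sequence in Theorem 1 depends only on $p$ and $\phi$. The threshold can be written as $\phi>1/(1-p_{\min})$. For $n\ge3$, exact convergence is therefore possible for all share vectors if and only if $\phi>n/(n-1)$. Item 2 covers every sequence of tunings, including those generated by state feedback.

## IV. Number of Events

Both lower bounds below start from an observation similar to the all-or-nothing lemma of [7]. Let $\overline{\mathcal B}:=\{\beta\in[0,1]^n:\langle\beta\rangle=b\}$, which is the closure of $\mathcal B$. If a sequence in $\overline{\mathcal B}$ is deadbeat, then each point of $\mathcal X$ lies in the kernel of one of $2^K$ matrix products. Finitely many proper subspaces cannot cover $\mathcal X$. Hence, for some $\theta_1,\dots,\theta_K\in\{1,2\}$,
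$$L_{\theta_K}(\beta(K))\cdots L_{\theta_1}(\beta(1))=0.\tag{15}$$

### A. Exact Convergence

**Theorem 2.** Every deadbeat sequence in $\mathcal B$ has length at least $2n-1$. If $p_{\max}\le q/8$, there is one of length at most $c_\phi n$ whose inter-event times are positive for all $x(0)\in\mathcal X$. The constant $c_\phi$ depends only on $\phi$.

*Proof.* Let $\beta\in\mathcal B$. The first factor in (4) is an involution for $\theta=2$ and a projection for $\theta=1$. So $L_2(\beta)$ is invertible, while $L_1(\beta)$ has the range $\{x:\langle x\rangle=0\}$ and a kernel spanned by $d/\beta$. This vector is positive, so it lies outside that hyperplane.

Consequently, each maximal run of consecutive indices with $\theta_k=1$ lowers the rank of the product by at most one. Equation (15) thus requires at least $n$ such runs. They are separated by indices with $\theta_k=2$, so $K\ge2n-1$.

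Now let $p_{\max}\le q/8$. Fill groups one node at a time, close a group when its mass reaches $q/8$, and add any leftover nodes to the last closed group. All masses lie in $[q/8,3q/8]$, so there are at least three groups. Proposition 5 applies with $\mu=q/8$ and $\kappa=1/4$, and $N$ depends only on $\phi$. The prefix (14) multiplies the length by a factor bounded in terms of $\phi$. ∎

The proof shows why both triggers are needed. With the cap alone ($\theta\equiv1$, classic AIMD), every product has rank $n-1$. With the trigger of [4] alone ($\theta\equiv2$), every product has rank $n$. Neither mechanism has a deadbeat sequence in $\mathcal B$.

### B. Convergence with Arbitrary Accuracy

The dependence on $n$ disappears if an arbitrarily small error is accepted and the shares are small. Define
$$E_K:=\inf_{\beta(1),\dots,\beta(K)\in\mathcal B}\ \max_{x(0)\in\mathcal X}\|x(K)\| .$$

**Theorem 3.** Consider the mechanism (2), and let $m:=\lfloor1/q\rfloor+1$.

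1. If $p_{\max}\le q/2$ and $K<1/(\phi-1)$, then $E_K>0$.
2. If $p_{\max}\le(mq-1)/(2m^2)$, then $E_{2m+1}=0$.

In particular, under the assumption of item 2,
$$\frac1{\phi-1}\le\min\{K:E_K=0\}\le\frac1{\phi-1}+4 .$$

*Proof.* By continuity and compactness, $E_K=0$ if and only if $\overline{\mathcal B}$ contains a deadbeat sequence of length $K$.

For item 1, suppose that such a sequence exists, and fix the modes given by (15). In the resulting linear system, the vector $(y_1,\dots,y_K)^\top$ equals $Yx(0)$ for a $K\times n$ matrix $Y$. Iterating (2) turns (15) into
$$\operatorname{diag}(\Delta)+WY=0,\qquad\Delta_i:=\prod_{k=1}^K\beta_i(k),\quad W_{ik}:=d_i(k)\prod_{l>k}\beta_i(l).\tag{16}$$
Let $S_{kj}:=p_j\prod_{l\le k}\beta_j(l)$. Then $y_k$ equals $-(\theta_k/q)(Sx(0))_k$ plus a linear combination of $y_1,\dots,y_{k-1}$. Thus $Y$ is obtained from $S$ by left multiplication with an invertible triangular matrix.

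Let $Z:=\{i:\Delta_i=0\}$, and let $R$ be its complement. We use these sets as subscripts to select rows of $W$ and columns of $Y$ and $S$. By (16), $W_RY$ has full row rank and $W_ZY=0$. Hence $\operatorname{rank}W=|R|+\operatorname{rank}W_Z$. Since also $WY_Z=0$ and $W$ has $K$ columns,
$$K\ge|R|+\operatorname{rank}W_Z+\operatorname{rank}S_Z.\tag{17}$$

Each node in $Z$ has a first and a last event at which its factor is zero. At any one event, the nodes with a zero factor have mass at most $q$. So there are at least $p(Z)/q$ distinct first events, and at least $p(Z)/q$ distinct last events.

A row of $W_Z$ has its first nonzero entry at the last such event of its node. Hence $\operatorname{rank}W_Z\ge p(Z)/q$. A column of $S_Z$ is positive before the first such event of its node and zero from then on. Hence $\operatorname{rank}S_Z\ge p(Z)/q-1$. Finally, $p_{\max}\le q/2$ gives $|R|\ge2p(R)/q$. Now (17) yields
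$$K\ge\frac2q-1=\frac1{\phi-1}.$$

For item 2, form $m$ groups by adding each node to a group of currently least mass. Each group $G_k$ has mass at most $1/m+p_{\max}\le q$. At event $k\le m$, take $\beta=0$ on $G_k$ and $\beta=b/(1-p(G_k))$ elsewhere. This makes the state constant on $G_k$, whatever the value of $y$, and keeps it constant on the earlier groups. After one further event $\mathsf U$, the state $z$ is constant on each group and has mean zero.

Lay out the nodes of each group $G$ as consecutive intervals of lengths $p_i$ that fill $[0,p(G)]$. Let $\omega_i(k)$ be the fraction of the interval of node $i$ that lies to the right of $kp(G)/m$. Then
$$\omega(0)=\mathbf 1,\qquad\omega(m)=0,\qquad\langle\omega(k)z\rangle=(1-k/m)\langle z\rangle=0.\tag{18}$$
For $k=1,\dots,m$, let $\hat\beta_i(k):=\omega_i(k)/\omega_i(k-1)$, with $0/0:=1$. This is less than one only if the interval of node $i$ overlaps the $k$-th of the $m$ equal pieces of its group. Such nodes have total mass at most $1/m+2mp_{\max}\le q$. Hence $\langle\hat\beta(k)\rangle\ge b$, and $b\hat\beta(k)/\langle\hat\beta(k)\rangle\in\overline{\mathcal B}$.

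Apply these $m$ tunings in order. By (18) and induction, each event has $s=y=0$, and the state after the $k$-th of them is a multiple of $\omega(k)z$. The state is therefore zero after $2m+1$ events in total.

The last claim follows because the assumption of item 2 implies $p_{\max}\le q/2$, and $2m+1\le2/q+3$. ∎

Far from the optimum, (1) may return a negative time during the first $m$ events of this sequence. Theorem 3 also holds if the mechanism then backs off again at once, that is, if $y$ is replaced with $\max\{y,-1\}$. The modified map is continuous, preserves $\mathcal X$ and agrees with (2) near the optimum, so item 1 is unchanged. In item 2, the first $m$ events work for any values of $y$, and the remaining events have $y\ge0$.

For comparison, if $p_{\max}<b$, the eigenvalue bound in Section II-B shows that a fixed tuning needs at least $\log\varepsilon/\log(b-p_{\max})$ events to reduce every error by a factor $\varepsilon$. The number of events in Theorem 3 depends on neither $\varepsilon$ nor $n$.

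## V. Numerical Results

First, let $\lambda=31$, $\phi=40/31$ and $u^{\mathrm{opt}}=(4,18,18)$, so that $(\phi-1)\lambda=9>4$. The tuning $\alpha=(1,2,2)$, $\beta=(0.1,0.6,0.6)$ is optimal with $\mathsf T^*=3.6$. Applying it twice gives
$$(2,19,19)\ \to\ (3.4,\,17.8,\,17.8)\ \to\ (4,18,18).$$
The first trigger fires after $3.2$ time units and leaves all rates below their optimal values. The cap fires after another $3.66$ time units, exactly at the optimum. From the opposite state $(6,17,17)$, the error is only multiplied by $0.2$ at each event. This asymmetry is what the block $\mathsf F$ exploits.

Second, the example of [1] has $\lambda=5.5$ and $u^{\mathrm{opt}}=(4.1619,\,2.4024,\,1.4182)$, whose sum corresponds to the co-designed value $\phi=1.4514$. Since $(\phi-1)\lambda\approx2.48>1.4182$, this system has a deadbeat sequence. For the same shares, the threshold is $\phi\approx1.216$.

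Finally, let $\lambda=3$, $\phi=4/3$ and $u^{\mathrm{opt}}=(1,1,1,1)$. The construction in Theorem 3 works here with two groups, because no interval is cut. It gives the deadbeat sequence
$$(0,0,1,1),\quad(1,1,0,0),\quad(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\quad(0,1,0,1),\quad(1,0,1,0)$$
in $\overline{\mathcal B}$. Nearby sequences in $\mathcal B$ reach any prescribed accuracy in five events, and Theorem 3 shows that two events cannot do so.

## VI. Conclusion

We determined when the asymptotic convergence of the A-AIMD mechanism can be improved to exact convergence by varying its optimal tuning. For $n\ge3$, this is possible precisely when the over-scheduling margin exceeds the smallest optimal rate, and for $n=2$ it is never possible. For fixed $\phi$ and sufficiently small shares, exact convergence takes $\Theta(n)$ events, whereas arbitrary accuracy takes $1/(\phi-1)$ events up to an additive error of four. The constructions assume a constant arrival rate and exactly known shares. Their sensitivity to model errors and the best constant in Theorem 2 remain open.
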